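\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\i}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tg}{\widetilde{g}_n}
\newcommand{\hg}{\widehat{g}^{\circ}_{n,\gamma}}
\newcommand{\gl}{\gamma_{\circ}}
\newcommand{\gu}{\gamma^{\circ}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the convergence rates for the mixing density\\
in the normal variance-mean mixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the rates stated by Belomestny and Panov for
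estimating the mixing density of a normal variance-mean mixture. It rests on
a bounded, exactly unbiased estimate of the Mellin transform of this density,
which takes the place of their estimate built from the empirical
characteristic function. The classes of densities and the loss are unchanged,
and the polynomial rate is improved. Some change is unavoidable: we show that
for the original estimate the theorem is false as printed, and we prove a
corrected version for that estimate too.
\end{abstract}

\tableofcontents

\section{Introduction and set-up}

A random variable $X$ follows the normal variance-mean mixture model if
\begin{equation}\label{model}
X=\mu\xi+\sqrt{\xi}\,\eta,\qquad \eta\sim\mathcal N(0,1),\quad \xi\sim G,
\end{equation}
where $\mu\in\R$, the variables $\xi$ and $\eta$ are independent, and $G$ is
a distribution on $(0,\infty)$; see Barndorff-Nielsen, Kent and S{\o}rensen
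\cite{BNKS}. Throughout, $\mu$ is known and $G$ has a density $g$, which is
to be recovered from independent copies $X_1,\dots,X_n$ of $X$.

For $\mu=0$ this is a multiplicative deconvolution problem. It was treated by
van Es, Spreij and van Zanten \cite{ESZ} and, by means of the Mellin
transform, by Belomestny and Schoenmakers \cite{BS}. General multiplicative
errors are considered by Belomestny and Goldenshluger \cite{BG} and by
Brenner Miguel, Comte and Johannes \cite{BCJ}. For $\mu\ne0$ the product
structure is lost, and the methods known to us use the fact that the
characteristic function of $X$ is the Laplace transform of $g$ on a parabola.
Belomestny, Mai and Schoenmakers \cite{BMS} invert it by a Post--Widder
formula. The works closest to ours, \cite[Section~3]{BS} and Belomestny and
Panov \cite{BP}, integrate it along the parabola to reach the Mellin
transform. Our subject is the main result of the latter paper,
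\cite[Theorem~3.1]{BP}, which gives polynomial and logarithmic rates for the
resulting estimate of $g$. All references to \cite{BP} are to the arXiv
version of May 2017. Its results on unknown $\mu$ are not discussed here.

Our contribution is to show that the characteristic function can be bypassed.
A single power series gives a function $h_v$ with
\[
\E\,h_v(X)=\E\,\xi^{\i v},\qquad |h_v|\le e^{\pi|v|/2},
\]
and the rates then follow from one variance bound and one bias bound. The
proof needs no integral along a parabola, no second cut-off, no decay
estimate for the characteristic function and no asymptotics of the Gamma
function. Several ingredients are borrowed. The symmetry of the model that we
start from is used in \cite[Section~2]{BP} to estimate $\mu$. Estimating the
exponential of a normal variance without bias, term by term, goes back to
Finney \cite{F}; see also Neyman and Scott \cite{NS}. The bias-variance scheme
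is that of \cite[Section~2]{BS}. Kernels with entire transforms are used to
move Mellin contours in \cite{BG}, and ours is the sinc-Gauss kernel of
sampling theory \cite{Q,TSM}.

We stress that our estimate is not the one in \cite{BP}. For that estimate,
both parts of \cite[Theorem~3.1]{BP} are false as printed, already for
$g(s)=e^{-s}$. We obtain the printed rates, on the full printed classes, for
the new estimate, and we determine separately what is true of the original
one.

Section~\ref{sec:mellin} introduces $h_v$. Section~\ref{sec:main} contains
the estimate of $g$ and the main theorem. Section~\ref{sec:orig}, on which
the main theorem does not depend, gives the corrected statement and the
counterexample for the original estimate. The proofs are collected in
Section~\ref{sec:proofs}.

\section{Estimation of the Mellin transform}\label{sec:mellin}

Let $\M(z):=\E\,\xi^{z-1}$ be the Mellin transform of $g$. Given $\xi=s$, the
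density of $X$ at $y$ is $e^{\mu y-\mu^2s/2}$ times that of $\sqrt s\,\eta$.
Since $e^{\mu y}/\cosh(\mu y)=1+\tanh(\mu y)$ and $\tanh$ is odd, every even
function $f$ of polynomial growth satisfies
\begin{equation}\label{cosh}
\E\left[\frac{f(X)}{\cosh(\mu X)}\,\Big|\,\xi=s\right]
=e^{-\mu^2s/2}\;\E f(\sqrt s\,\eta).
\end{equation}
So the weight $1/\cosh(\mu X)$ removes the drift at the price of a factor
$e^{-\mu^2s/2}$. We cancel this factor with the exponential series. Put
\[
m(\nu):=\E|\eta|^{2\nu}=\frac{2^{\nu}\,\Gamma(\nu+1/2)}{\sqrt\pi},
\qquad \Re\nu\ge0,
\]
and define, for $v\in\R$ and $y\neq0$,
\begin{equation}\label{h}
h_v(y):=\frac1{\cosh(\mu y)}\sum_{j=0}^{\infty}
\frac{(\mu^2/2)^j}{j!}\cdot\frac{|y|^{2(j+\i v)}}{m(j+\i v)} .
\end{equation}

\begin{lem}\label{lem}
For all $\mu,v\in\R$, we have $|h_v|\le e^{\pi|v|/2}$ and
$\E\,h_v(X)=\M(1+\i v)$.
\end{lem}

When $\mu=0$, only the term $j=0$ is present, and averaging $h_v$ over the
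sample gives the estimate of $\M(1+\i v)$ used in \cite[Section~2]{BS}.

\section{Estimation of $G$ with known $\mu$}\label{sec:main}

Let $\alpha,\beta,L>0$ and $0<\gl<\gu<1$. The classes of \cite{BP} consist of
probability densities whose Mellin transform exists for $\gl<\Re z<\gu$ and
decays at an exponential or a polynomial rate:
\begin{align*}
\mathcal E(\alpha,\gl,\gu,L)&:=\Big\{g:\ \sup_{\gamma\in(\gl,\gu)}
\int_\R e^{\alpha|v|}\,|\M(\gamma+\i v)|\,dv\le L\Big\},\\
\mathcal P(\beta,\gl,\gu,L)&:=\Big\{g:\ \sup_{\gamma\in(\gl,\gu)}
\int_\R |v|^{\beta}\,|\M(\gamma+\i v)|\,dv\le L\Big\}.
\end{align*}
As $|\M(\gamma+\i v)|\le\M(\gamma)$, in both classes $\M$ is integrable on
each of these lines. We always take the continuous version of $g$, given by
the inversion formula
\begin{equation}\label{inv}
g(x)=\frac1{2\pi}\int_\R \M(\gamma+\i v)\,x^{-\gamma-\i v}\,dv,
\qquad x>0,\quad\gamma\in(\gl,\gu).
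\end{equation}

Lemma~\ref{lem} concerns the line $\Re z=1$, whereas the assumptions concern
the lines $\Re z=\gamma$. To pass from one to the other, we cut off the
frequencies $|v|>V_n$ with the entire function
\[
K_n(z):=\frac1{\sqrt{2\pi}}\int_{-V_n}^{V_n}e^{(z-1-\i r)^2/2}\,dr .
\]
Note that $K_n(1+\i v)=\PP(|v+\eta|\le V_n)$ is a smoothed indicator of
$[-V_n,V_n]$. Our estimate is
\begin{equation}\label{est}
\tg(x):=\frac1n\sum_{k=1}^n\frac1{2\pi}\int_\R
K_n(1+\i v)\,h_v(X_k)\,x^{-1-\i v}\,dv,
\end{equation}
and its risk is measured as in \cite{BP}, by
\[
\mathcal R_n(x):=\sqrt{\E\big[(x^{2\gl}\wedge1)\,|\tg(x)-g(x)|^2\big]} .
\]

\begin{thm}\label{thm:main}
Let $\mu\in\R$, $x>0$, $0<\gl<\gu<1$ and $V_n=\kappa\ln n$ with $\kappa>0$.
\begin{enumerate}
\item[(i)] If $g\in\mathcal E(\alpha,\gl,\gu,L)$ and
$\kappa<1/(\pi+2\alpha)$, then
\[
\mathcal R_n(x)\le e^{\alpha^2/2}L\;n^{-\alpha\kappa},\qquad n\ge n_0 .
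\]
In particular, $\kappa=\gu/(\pi+2\alpha)$ gives the rate
$n^{-\alpha\gu/(\pi+2\alpha)}$. For $\kappa=1/(\pi+2\alpha)$,
\[
\mathcal R_n(x)\le\big(e^{\alpha^2/2}L+2x^{\gl-1}\big)\,
n^{-\alpha/(\pi+2\alpha)},\qquad n\ge2 .
\]
\item[(ii)] If $g\in\mathcal P(\beta,\gl,\gu,L)$ and $\kappa<1/\pi$, then
\[
\mathcal R_n(x)\le(2/\kappa)^{\beta}L\,\ln^{-\beta}n,\qquad n\ge n_0 .
\]
For each fixed $g$ in this class, moreover,
$\mathcal R_n(x)=o(\ln^{-\beta}n)$.
\end{enumerate}
Here $n_0$ depends on $x$, $\kappa$ and the parameters of the class, but not
on $g$ or $\mu$.
\end{thm}

The rates $n^{-\alpha\gu/(\pi+2\alpha)}$ and $\ln^{-\beta}n$ are those stated
in \cite[Theorem~3.1]{BP}, where $\gu<1/2$ is assumed. The exponent
$\alpha/(\pi+2\alpha)$ is thus more than twice the one stated there. It
equals the exponent obtained for $\mu=0$ in \cite[Theorem~2.2]{BS}. Part (ii)
is stated in \cite{BP} for every $\kappa>0$, a claim refuted in the next
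section.

\begin{rem}
The dependence of $n_0$ on $x$ cannot be removed, whatever the estimate. Let
$g_0(s)=e^{-s}$ and
$g_\varepsilon(s)=(1-\delta)g_0(s)+\delta\varepsilon^{-1}g_0(s/\varepsilon)$,
where $0<\varepsilon<1$ and $\delta=\varepsilon^{1-\gl}$. For $\Re z>\gl$
their Mellin transforms are bounded by $2|\Gamma(z)|$, so all these densities
lie in both classes if $\alpha<\pi/2$ and $L$ is large. Fix $n$ and let
$\varepsilon\to0$. The total variation distance between the laws of the two
samples is at most $n\delta\to0$, while
$\varepsilon^{\gl}(g_\varepsilon(\varepsilon)-g_0(\varepsilon))\to1/e$. Hence
the weighted risk cannot tend to zero uniformly in both $g$ and $x$.
\end{rem}

\section{Estimation of $G$ via the characteristic function}\label{sec:orig}

In this section $0<\gl<\gamma<\gu<1/2$, $U_n=n^{1/4}$, $V_n=\kappa\ln n$ and
$z=\gamma+\i v$. Put
\[
\psi(u):=-\i\mu u+u^2/2,\qquad
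\phi_n(u):=\frac1n\sum_{k=1}^ne^{\i uX_k},\qquad
\LL(w):=\E\,e^{-w\xi},
\]
so that $\E\,\phi_n(u)=\LL(\psi(u))$ by \eqref{model}. The estimate of
\cite{BP} is a sum of two complex conjugate terms, and can be written as
\begin{equation}\label{orig}
\hg(x)=\frac1\pi\Re\int_J\frac{A_n(z)\,x^{-z}}{\Gamma(1-z)}\,dv,\qquad
A_n(z):=\int_0^{U_n}\phi_n(u)\,\psi(u)^{-z}\,\psi'(u)\,du .
\end{equation}
Here $J$ is $[0,V_n]$ or $[-V_n,0]$. Formula (10) of \cite{BP} selects the
half on which $\mu v\ge0$, while the expanded formula for $\hg$ given there
selects $[-V_n,0]$. The two theorems below hold for either choice. We write
$\|Z\|_2=(\E|Z|^2)^{1/2}$.

\begin{thm}\label{thm:corr}
Suppose that, for some $B>0$ and $b\in[0,\gamma)$,
\begin{equation}\label{b}
\LL(r)\le B\,r^{b-1},\qquad r>0 .
\end{equation}
\begin{enumerate}
\item[(i)] If $g\in\mathcal E(\alpha,\gl,\gu,L)$ and
$\kappa=(\gamma-b)/(\pi+2\alpha)$, then
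\[
\sup_{x>0}x^{\gamma}\|\hg(x)-g(x)\|_2\lesssim
n^{-\alpha(\gamma-b)/(\pi+2\alpha)} .
\]
\item[(ii)] If $g\in\mathcal P(\beta,\gl,\gu,L)$ and
$0<\kappa<(\gamma-b)/\pi$, then
\[
\sup_{x>0}x^{\gamma}\|\hg(x)-g(x)\|_2\lesssim\ln^{-\beta}n .
\]
\end{enumerate}
The implied constants depend only on $\mu,\gamma,\kappa,b,B$ and the
parameters of the class.
\end{thm}

Since $e^{-y}\le y^{b-1}$, every density of either class satisfies \eqref{b}
with any $b\in(\gl,\gamma)$ and $B=\M(b)$. A bounded density satisfies it
with $b=0$. The argument of \cite[Section~7.2]{BP} corresponds to $b=0$, as
it uses the bound $|\LL(w)|\lesssim1/|w|$, which the classes do not imply. It
ends with the bound $n^{-\gamma/2}e^{\pi V_n/2}+e^{-\alpha V_n}$, whose terms
balance at $\kappa=\gamma/(\pi+2\alpha)$ and not at $\gu/(\pi+2\alpha)$. The
next result shows that these gaps cannot be closed.

\begin{thm}\label{thm:false}
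Let $0\le b<\gl$ and $g(s)=s^{-b}e^{-s}/\Gamma(1-b)$. For any $\mu\in\R$,
$\kappa>0$ and $x>0$, there are $c,C>0$ such that, for infinitely many $n$,
\[
|\E\,\hg(x)-g(x)|\ge c\,n^{(\pi\kappa+b-\gamma)/2}\ln^{-3}n
-C\,n^{-\pi\kappa/2}.
\]
\end{thm}

This density has $\M(z)=\Gamma(z-b)/\Gamma(1-b)$. For large $L$ it therefore
lies in $\mathcal E(\alpha,\gl,\gu,L)$ if $\alpha<\pi/2$, and in
$\mathcal P(\beta,\gl,\gu,L)$ for any $\beta$. With the printed choice
$\kappa=\gu/(\pi+2\alpha)$, we have
\[
\frac{\pi\kappa+b-\gamma}{2}
=-\alpha\kappa+\frac{\gu-\gamma+b}{2}>-\alpha\kappa>-\frac{\pi\kappa}2 ,
\]
so \cite[Theorem~3.1(i)]{BP} fails for every $\gamma\in(\gl,\gu)$. For
$\kappa>(\gamma-b)/\pi$ the bias is unbounded, so part (ii) fails as well.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem}}

The reflection formula gives $|\Gamma(1/2+\i v)|^2=\pi/\cosh(\pi v)$, whence
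$|m(\i v)|\ge e^{-\pi|v|/2}$. Since $m(\nu+1)=(2\nu+1)m(\nu)$, it follows
that
\[
2^jj!\,|m(j+\i v)|\ge2^jj!\cdot1\cdot3\cdots(2j-1)\,e^{-\pi|v|/2}
=(2j)!\,e^{-\pi|v|/2}.
\]
The series in \eqref{h} is therefore dominated by
$e^{\pi|v|/2}\sum_j(\mu y)^{2j}/(2j)!=e^{\pi|v|/2}\cosh(\mu y)$. This proves
the bound and allows us to apply \eqref{cosh} term by term:
\[
\E[h_v(X)\mid\xi=s]
=e^{-\mu^2s/2}\sum_{j=0}^\infty\frac{(\mu^2/2)^j}{j!}\,s^{j+\i v}=s^{\i v}.
\]
Integration with respect to $G$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use twice that $\E\,e^{a|\eta|}\le2e^{a^2/2}$.

\medskip\noindent\textbf{1.} \emph{Variance.} By Lemma~\ref{lem}, each of the
$n$ independent terms averaged in \eqref{est} is bounded in modulus by
\[
\frac1{2\pi x}\int_\R K_n(1+\i v)\,e^{\pi|v|/2}\,dv
=\frac1{2\pi x}\int_{-V_n}^{V_n}\E\,e^{\pi|r+\eta|/2}\,dr
\le\frac{4e^{\pi^2/8}}{\pi^2x}\,e^{\pi V_n/2}.
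\]
So the standard deviation of $\tg(x)$ is at most
$2x^{-1}n^{(\pi\kappa-1)/2}$.

\medskip\noindent\textbf{2.} \emph{Bias.} Let $\gamma\in(\gl,\gu)$. On the
strip $\gamma\le\Re z\le1$ the function $\M$ is bounded and continuous, and it
is holomorphic inside. For $z=\sigma+\i v$ in this strip,
\begin{equation}\label{gauss}
\big|e^{(z-1-\i r)^2/2}\big|\le\sqrt e\;e^{-(v-r)^2/2},
\end{equation}
so $K_n$ has Gaussian decay there. By Lemma~\ref{lem} and Cauchy's theorem,
\[
\E\,\tg(x)=\frac1{2\pi\i}\int_{\Re z=1}K_n(z)\M(z)x^{-z}\,dz
=\frac1{2\pi\i}\int_{\Re z=\gamma}K_n(z)\M(z)x^{-z}\,dz .
\]
For every $z\in\C$ we have $(2\pi)^{-1/2}\int_\R e^{(z-1-\i r)^2/2}\,dr=1$.
Hence \eqref{gauss} gives
$|1-K_n(\gamma+\i v)|\le\sqrt e\;\PP(|v+\eta|>V_n)$. We subtract \eqref{inv},
note that $\sqrt e/(2\pi)<1/3$, and add the bound of Step~1. This yields
\begin{equation}\label{master}
\mathcal R_n(x)\le\frac{x^{\gl-\gamma}}{3}\int_\R|\M(\gamma+\i v)|\;
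\PP(|v+\eta|>V_n)\,dv+2x^{\gl-1}n^{(\pi\kappa-1)/2}.
\end{equation}

\medskip\noindent\textbf{3.} \emph{The class $\mathcal E$.} By Markov's
inequality,
$\PP(|v+\eta|>V_n)\le2e^{\alpha^2/2}e^{\alpha|v|}n^{-\alpha\kappa}$. Insert
this in \eqref{master} and let $\gamma\downarrow\gl$:
\[
\mathcal R_n(x)\le\tfrac23\,e^{\alpha^2/2}L\,n^{-\alpha\kappa}
+2x^{\gl-1}n^{(\pi\kappa-1)/2}.
\]
The exponent $(\pi\kappa-1)/2$ is less than $-\alpha\kappa$ if
$\kappa<1/(\pi+2\alpha)$, and equal to it if $\kappa=1/(\pi+2\alpha)$. This
proves (i).

\medskip\noindent\textbf{4.} \emph{The class $\mathcal P$.} Fix $\gamma$ so
close to $\gl$ that $x^{\gl-\gamma}\le2$. We have
\[
\PP(|v+\eta|>V_n)\le\mathbf 1\{|v|>V_n/2\}+2e^{-V_n^2/8},\qquad
\int_\R|\M(\gamma+\i v)|\,dv\le L+2\M(\gamma).
\]
Therefore \eqref{master} gives
\begin{align*}
\mathcal R_n(x)\le{}&\frac23\Big(\frac2{V_n}\Big)^{\beta}
\int_{|v|>V_n/2}|v|^\beta|\M(\gamma+\i v)|\,dv\\
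&+\frac43\big(L+2\M(\gamma)\big)e^{-V_n^2/8}
+2x^{\gl-1}n^{(\pi\kappa-1)/2}.
\end{align*}
The integral is at most $L$ and tends to zero, and the last two terms are
$o(\ln^{-\beta}n)$. This proves (ii) for each $g$.

To see that $n_0$ does not depend on $g$, it remains to bound $\M(\gamma)$
over the class. Fix $\gl<\gamma_1<\gamma<\gamma_2<\gu$ and an integer
$N\ge\beta$, and put $F(z)=(z-\gamma_1)^N(z-\gamma_2)^Ne^{z^2}\M(z)$. Then
$|F(\gamma_j+\i v)|\le C|v|^\beta|\M(\gamma_j+\i v)|$ for $j=1,2$. Cauchy's
formula for $F(\gamma)$ in the strip $\gamma_1\le\Re z\le\gamma_2$ gives
$\M(\gamma)\le C'L$, where $C$ and $C'$ do not depend on $g$. \qed

\subsection{Proof of Theorem~\ref{thm:corr}}

The error is split as in \cite{BP}. From now on we write $U=U_n$, $V=V_n$ and
use Stirling's formula in the following form (see \cite[Chapter~1]{AAR}): for
$\sigma$ in a compact subset of $(0,\infty)$,
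\[
|\Gamma(\sigma+\i v)|\asymp(1+|v|)^{\sigma-1/2}e^{-\pi|v|/2},
\]
and the first two derivatives of $\ln\Gamma$ at $\sigma+\i v$ are
$O(\ln(2+|v|))$. As $\gamma<1/2$, it implies
\begin{equation}\label{gam}
\int_{-V}^V|\Gamma(1-z)|^{-1}\,dv\lesssim e^{\pi V/2}.
\end{equation}

\medskip\noindent\textbf{1.} For $\Re w\ge0$ put
\[
Q_z(w):=\int_0^\infty\LL(w+t)\,(w+t)^{-z}\,dt .
\]
By Fubini's theorem, $Q_z(0)=\Gamma(1-z)\M(z)$. The integrand is dominated by
the integrable function $e^{\pi|v|/2}\LL(t)t^{-\gamma}$, so $Q_z$ is
continuous for $\Re w\ge0$ and holomorphic for $\Re w>0$. Differentiation in
the real direction gives $Q_z'(w)=-\LL(w)w^{-z}$. Hence
$\E A_n(z)=Q_z(0)-Q_z(\psi(U))$, and by \eqref{inv} and \eqref{orig},
\begin{equation}\label{dec}
\hg(x)-g(x)=\frac1\pi\Re\int_J
\frac{A_n(z)-\E A_n(z)-Q_z(\psi(U))}{\Gamma(1-z)}\,x^{-z}\,dv
-\frac1{2\pi}\int_{|v|>V}\M(z)x^{-z}\,dv .
\end{equation}
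This identity holds for every $\kappa>0$.

\medskip\noindent\textbf{2.} In both parts of the theorem $\pi\kappa<1/2$, so
$V\le e^{\pi V/2}\le U$. For $u>0$ and $t\ge0$ we have
$|\arg(\psi(u)+t)|\le\min(\pi/2,\,2|\mu|/u)$. Thus, for $|v|\le V$,
\[
|(\psi(u)+t)^{-z}|\le(u^2/2+t)^{-\gamma}
\big(e^{2|\mu|}+U\,\mathbf 1\{u<V\}\big).
\]
Together with $|\LL(w)|\le\LL(\Re w)$ and \eqref{b}, this gives
\[
|Q_z(\psi(U))|\lesssim\int_{U^2/2}^\infty r^{b-1-\gamma}\,dr
\lesssim n^{(b-\gamma)/2}.
\]
Together with $\|\phi_n(u)-\E\phi_n(u)\|_2\le n^{-1/2}$,
$|\psi'(u)|\le u+|\mu|$ and Minkowski's inequality, it gives
\[
\|A_n(z)-\E A_n(z)\|_2\lesssim n^{-1/2}\big(U^{2-2\gamma}+U(1+V)^2\big)
\lesssim n^{-\gamma/2}.
\]
By \eqref{gam} and \eqref{dec},
\[
x^\gamma\|\hg(x)-g(x)\|_2\lesssim n^{(\pi\kappa+b-\gamma)/2}
+\int_{|v|>V}|\M(z)|\,dv .
\]
In case (i), the first term equals $n^{-\alpha\kappa}$ and the second is at
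most $Ln^{-\alpha\kappa}$. In case (ii), the first is a negative power of $n$
and the second is at most $LV^{-\beta}$. \qed

\subsection{Proof of Theorem~\ref{thm:false}}

\noindent\textbf{1.} Now $\LL(w)=(1+w)^{b-1}$. Put $T=U^2/2=\sqrt n/2$.
Uniformly in $t\ge0$, both $\psi(U)+t$ and $1+\psi(U)+t$ have the form
$(T+t)(1+O(1/U))$. So, uniformly in $|v|\le V$,
\[
Q_z(\psi(U))=\int_T^\infty r^{b-1-z}\big(1+O(V/U)\big)\,dr
=\frac{T^{b-z}}{z-b}+O\big(T^{b-\gamma}V/U\big).
\]
Let $\lambda=\ln(xT)\asymp V$ and $f(v)=[(z-b)\Gamma(1-z)]^{-1}$, so that
$f(-v)=\overline{f(v)}$. By Stirling's formula, the last integral in
\eqref{dec} is $O(e^{-\pi V/2})$. Taking expectations in \eqref{dec} and using
\eqref{gam}, we obtain
\begin{equation}\label{bias}
g(x)-\E\,\hg(x)=\frac{T^{b-\gamma}}{2\pi x^{\gamma}}
\left[\int_{-V}^Ve^{-\i\lambda v}f(v)\,dv
+O\Big(\frac{Ve^{\pi V/2}}U\Big)\right]+O(e^{-\pi V/2}).
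\end{equation}

\medskip\noindent\textbf{2.} Stirling's formula also gives
\[
|f(v)|\asymp(1+|v|)^{\gamma-3/2}e^{\pi|v|/2},\qquad
|f'(v)|+|f''(v)|\lesssim|f(v)|\ln^2(2+|v|),
\]
and hence $|f'(\pm V)|+\int_{-V}^V|f''(v)|\,dv\lesssim|f(V)|\ln^2V$. Two
integrations by parts yield
\[
\int_{-V}^Ve^{-\i\lambda v}f(v)\,dv
=\frac{2|f(V)|}{\lambda}\Big(\sin\theta_n
+O\Big(\frac{\ln^2V}{\lambda}\Big)\Big),
\qquad\theta_n:=\lambda V-\arg f(V),
\]
where $\arg f$ is chosen continuous. We have
$\lambda V=\kappa\ln n\cdot\ln(x\sqrt n/2)$ and
$(\arg f)'(v)=O(\ln(2+|v|))$. It follows that $\theta_n\to\infty$ and
$\theta_{n+1}-\theta_n\to0$, so $\sin\theta_n\ge1/2$ for infinitely many $n$.
For all large such $n$, the bracket in \eqref{bias} is at least a constant
multiple of $V^{\gamma-5/2}e^{\pi V/2}\gtrsim n^{\pi\kappa/2}\ln^{-3}n$. Since
$T^{b-\gamma}\asymp n^{(b-\gamma)/2}$, the claim follows. \qed

\begin{thebibliography}{99}

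\bibitem{AAR} G.~E. Andrews, R.~Askey and R.~Roy. \emph{Special Functions}.
Cambridge University Press, 1999.

\bibitem{BNKS} O.~Barndorff-Nielsen, J.~Kent and M.~S{\o}rensen. Normal
variance-mean mixtures and $z$ distributions. \emph{Internat. Statist. Rev.},
50:145--159, 1982.

\bibitem{BG} D.~Belomestny and A.~Goldenshluger. Nonparametric density
estimation from observations with multiplicative measurement errors.
arXiv:1709.00629.

\bibitem{BMS} D.~Belomestny, H.~Mai and J.~Schoenmakers. Generalized
Post--Widder inversion formula with application to statistics.
arXiv:1511.09298.

\bibitem{BP} D.~Belomestny and V.~Panov. Semiparametric estimation in the
normal variance-mean mixture model. arXiv:1705.07578, May 2017. Journal
version: \emph{Statistics}, 52:571--589, 2018.

\bibitem{BS} D.~Belomestny and J.~Schoenmakers. Statistical Skorohod
embedding problem and its generalizations. arXiv:1407.0873.

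\bibitem{BCJ} S.~Brenner Miguel, F.~Comte and J.~Johannes. Spectral cut-off
regularisation for density estimation under multiplicative measurement
errors. arXiv:2009.10547.

\bibitem{F} D.~J. Finney. On the distribution of a variate whose logarithm is
normally distributed. \emph{Suppl. J. Roy. Statist. Soc.}, 7:155--161, 1941.

\bibitem{NS} J.~Neyman and E.~L. Scott. Correction for bias introduced by a
transformation of variables. \emph{Ann. Math. Statist.}, 31:643--655, 1960.

\bibitem{Q} L.~Qian. On the regularized Whittaker--Kotel'nikov--Shannon
sampling formula. \emph{Proc. Amer. Math. Soc.}, 131:1169--1176, 2003.

\bibitem{TSM} K.~Tanaka, M.~Sugihara and K.~Murota. Complex-analytic approach
to the sinc-Gauss sampling formula. \emph{Japan J. Indust. Appl. Math.},
25:209--231, 2008.

\bibitem{ESZ} B.~van Es, P.~Spreij and H.~van Zanten. Nonparametric
volatility density estimation. \emph{Bernoulli}, 9:451--465, 2003.

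\end{thebibliography}

\end{document}
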